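# The Exact Deterministic Minimax Residual for Strictly Pseudocontractive Nonself-Mappings on a Ball, and Extremality of the Ball, in Infinite-Dimensional Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We ask how small a deterministic method can make the residual $\|x-Tx\|$ with $m$ evaluations of a $k$-strictly pseudocontractive nonself-mapping $T:K\to H$ that has a fixed point but satisfies no boundary condition. Let the Hilbert space $H$ be infinite-dimensional. When $K$ is a ball of radius $\rho$, we find the exact answer for every $m\ge1$. It is $\rho\varepsilon_m/(1-k)$ for an explicit number $\varepsilon_m\sim(\ln m)/(2m)$, and an adaptive Halpern iteration attains it. We then prove that the same quantity is a lower bound on every bounded closed convex set containing a ball of radius $\rho$. Hence the rate $O(1/m)$ known for self-mappings is unattainable on every convex body. On strongly convex bodies the optimal order is $(\ln m)/m$.

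## 1. Introduction

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $B(u,\rho)$ is the closed ball with center $u$ and radius $\rho>0$. We call $K$ a convex body if it is bounded and has interior points. For $k\in[0,1)$, a mapping $T:K\to H$ is a $k$-strict pseudocontraction [1] when

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in K.\tag{1.1}$$

Its set of fixed points is written $F(T)$. The case $k=0$ gives the nonexpansive mappings.

In 2007, Acedo and Xu [2] studied a parallel algorithm for finitely many strict pseudocontractions. In 2011, Wen [3] combined it with an equilibrium bifunction $F$ and an anchor $u\in K$, and studied the strong convergence of the scheme

$$\begin{gathered}F(u_n,y)+\frac1r\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in K,\\ y_n=\alpha_nu_n+(1-\alpha_n)\sum_{i=1}^N\eta_i^{(n)}T_iu_n,\\ x_{n+1}=\beta_nu+\gamma_nx_n+(1-\beta_n-\gamma_n)y_n.\end{gathered}\tag{1.2}$$

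The mappings $T_i:K\to H$ in [3] need not map $K$ into itself or point inward on its boundary. A solution is simply assumed to exist. This suggests a question, already for $N=1$ and $F\equiv0$: *is there a domain on which this generality costs nothing, and if not, which domain is the cheapest?*

To make the question precise, define an *$m$-step method* as a deterministic rule that chooses $x_0,\dots,x_m\in K$, each $x_n$ being an arbitrary function of $Tx_0,\dots,Tx_{n-1}$. The rule may depend on $K$, $k$ and $m$. Put

$$E_m(K,k)=\inf_{\text{methods}}\ \sup_T\|x_m-Tx_m\|,\tag{1.3}$$

where $T$ ranges over all $k$-strict pseudocontractions $K\to H$ with $F(T)\ne\emptyset$.

The corresponding problem for self-mappings is well understood. In 2017, Sabach and Shtern [4] obtained a residual $O(1/m)$ for Halpern's iteration [5]. For a nonexpansive mapping of $H$ with a fixed point within distance $\rho$ of the anchor, Lieder [6] and Kim [7] obtained $2\rho/(m+1)$. The order $1/m$ cannot be improved [8], and Park and Ryu [9] proved that $2\rho/(m+1)$ is exactly optimal among deterministic methods in high dimension.

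Recently, Yoon, Ryu and Grimmer [10] characterized the optimal fixed-step methods, and Jang and Ryu [11] showed that higher derivatives do not help. Adaptive anchoring coefficients were studied by He et al. [12] and by Bravo, Cominetti and Lee [13]. Sipoş [14] gave rates for the parallel algorithm with strictly pseudocontractive self-mappings. These results do not determine (1.3). Composing $T$ with the projection onto $K$ gives a self-mapping, but its residual can be much smaller than that of $T$.

In this paper we introduce an adaptive version of (1.2) for a ball. For $t\ge2$, let

$$\ell_0=q_0=0,\qquad \ell_{n+1}(t)=\frac1{t-\ell_n(t)},\qquad q_{n+1}(t)=\ell_{n+1}(t)^2\bigl(1+q_n(t)\bigr).\tag{1.4}$$

Given $K=B(u,\rho)$ and $m\ge1$, start at $x_0=u$ and, for $0\le n<m$, compute

$$\begin{gathered}y_n=kx_n+(1-k)Tx_n,\\ t_{n+1}=\min\bigl\{t\ge2:\ q_m(t)\|y_n-u\|^2\le\rho^2\bigl(1+q_n(t)\bigr)\bigr\},\\ x_{n+1}=\beta_nu+(1-\beta_n)y_n,\qquad\beta_n=1-\ell_{n+1}(t_{n+1}).\end{gathered}\tag{1.5}$$

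Let $\varepsilon_m$ be the largest $\varepsilon$ for which some $h\ge0$ satisfies

$$\bigl[(\varepsilon-h)^2+h\varepsilon^2\bigr]\varphi_m(h)\le2\varepsilon,\qquad\text{where }\ \varphi_m(h)=\sum_{i=0}^m(1+h)^{2i}.\tag{1.6}$$

Our main result is that, if $\dim H=\infty$ and a convex body $K$ contains $B(u,\rho)$, then

$$E_m(K,k)\ \ge\ E_m(B(u,\rho),k)=\frac{\rho\,\varepsilon_m}{1-k},\quad\forall m\ge1,\tag{1.7}$$

and that (1.5) is optimal on the ball. Since $\varepsilon_m\sim(\ln m)/(2m)$, at least a logarithmic factor is lost on every convex body. The inequality in (1.7) is not a formal consequence of the inclusion, because a larger domain also gives the method more points to evaluate and to return. To our knowledge, both parts of (1.7) are new.

Several ingredients come from earlier work. If $u=0$ and $t_n$ is frozen at $(1+h)+(1+h)^{-1}$, then (1.5) is the method of Park and Ryu [9] for the contraction $(kI+(1-k)T)/(1+h)$. Our contribution there is a rule for moving $t_n$ that keeps the iterates in $K$ with no loss in the estimate. The lower bound uses the resisting oracle of Nemirovsky and Yudin [15], with a shift structure as in [9]. To place that structure in an arbitrary convex body we use Gaussian concentration, in the spirit of Milman's proof of Dvoretzky's theorem [16].

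## 2. Preliminaries

We write $P_C$ for the metric projection onto a closed convex set $C$. Four known lemmas are stated first, followed by four propositions that we prove.

**Lemma 2.1** (see [1]). *A mapping $T:K\to H$ is a $k$-strict pseudocontraction if and only if $S=kI+(1-k)T$ is nonexpansive. Moreover, $I-S=(1-k)(I-T)$.*

An evaluation of $T$ is equivalent to an evaluation of $S$. After a translation and a dilation, this gives

$$E_m(u+\rho K,k)=\frac{\rho}{1-k}E_m(K,0).\tag{2.1}$$

**Lemma 2.2** (Kirszbraun–Valentine, see [17]). *A nonexpansive mapping from any subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.3** (see [6]). *Let $U:H\to H$ be nonexpansive, let $p\in F(U)$, and let $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Ux_n$. Then $\|x_n-Ux_n\|\le2\|x_0-p\|/(n+1)$.*

**Lemma 2.4** (Gaussian Poincaré inequality, see [18]). *Let $G$ be a centered Gaussian vector with covariance $d^{-1}I$ in a finite-dimensional Euclidean space. If $f$ is locally Lipschitz and $f(G)$ is square integrable, then $\operatorname{Var}f(G)\le d^{-1}\mathbb E\|\nabla f(G)\|^2$.*

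**Proposition 2.5.** *On $[2,\infty)$, the functions (1.4) have the following properties.*

(1) $0=\ell_0<\ell_1<\cdots<1$, $\ 0=q_0<q_1<\cdots$, *and* $\ell_n'=-q_n$.

(2) *If $m\ge1$ and $0\le n\le m$, then $q_n/q_m$ and $(1+q_n)/q_m$ are nondecreasing, and $q_m(t)\to0$ as $t\to\infty$.*

*Proof.* Each assertion in (1) follows from (1.4) by induction. Also $\ell_n(t)\le1/(t-1)$, which gives $q_m(t)\to0$.

Put $\kappa_0=0$ and $\kappa_n=-q_n'/q_n$ for $n\ge1$. Logarithmic differentiation of (1.4) yields

$$\kappa_{n+1}=2\ell_{n+1}(1+q_n)+\frac{q_n}{1+q_n}\kappa_n.\tag{2.2}$$

By (1), both $2\ell_{n+1}(1+q_n)$ and $q_n/(1+q_n)$ increase with $n$. Hence $0=\kappa_0<\kappa_1\le\kappa_2\le\cdots$ by induction. Thus $1/q_m$ is increasing, and $(\ln(q_n/q_m))'=\kappa_m-\kappa_n\ge0$ for $1\le n\le m$. This proves (2). □

Define

$$\Phi_m(\varepsilon,t)=\varepsilon^2-2\bigl(1-\ell_m(t)\bigr)\varepsilon+t-2.\tag{2.3}$$

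**Proposition 2.6.** *For $m\ge1$, the number $\varepsilon_m$ exists, is at least $2/(m+1)$, and is the largest $\varepsilon$ such that $\Phi_m(\varepsilon,t)\le0$ for some $t\ge2$. As $m\to\infty$,*

$$\varepsilon_m=\frac{\ln m-\ln\ln m+\ln8+o(1)}{2m}.\tag{2.4}$$

*Proof.* Write $t=(1+h)+(1+h)^{-1}$ with $h\ge0$. Induction gives $\ell_n(t)=(1-1/\varphi_n(h))/(1+h)$, and therefore

$$(1+h)\Phi_m(\varepsilon,t)=(\varepsilon-h)^2+h\varepsilon^2-\frac{2\varepsilon}{\varphi_m(h)}.\tag{2.5}$$

So (1.6) is equivalent to $\Phi_m(\varepsilon,t)\le0$. The pairs $(\varepsilon,t)$ with $t\geq 2$ that satisfy this inequality form a closed subset of $[0,2]\times[2,3]$. This set contains $(2/(m+1),2)$, since $\ell_m(2)=m/(m+1)$. The first assertion follows.

If $mh\to\infty$ and $mh^2\to0$, then $\varphi_m(h)\sim\exp(2mh)/(2h)$. For fixed $a\in\mathbb R$, put $h_a=(\ln(8m/\ln m)+a)/(2m)$. Then

$$h_a^2\varphi_m(h_a)\to2\exp(a).\tag{2.6}$$

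For $a<0$ and large $m$, the choice $\varepsilon=h=h_a$ thus satisfies (1.6), and so $\varepsilon_m\ge h_a$.

Now let $a>0$ and $b=h_{2a}$. Suppose that $m$ is large and that (1.6) holds with $\varepsilon\ge b$. If $h\ge h_a$, then $2\ge h\varepsilon\varphi_m(h)\ge h_a^2\varphi_m(h_a)$, contrary to (2.6). If $h<h_a$, then

$$2\ge\varphi_m(h)\frac{(\varepsilon-h)^2}{\varepsilon}\ge\varphi_m(h)\frac{(b-h)^2}{b}.\tag{2.7}$$

For $h\le b/2$, the right side is at least $mb/4$. For $b/2<h<h_a$, it is at least

$$\frac{a^2\varphi_m(b/2)}{4m^2b}\sim\frac{a^2\exp(mb)}{4(mb)^2}.$$

Both quantities tend to infinity, which contradicts (2.7). Hence $\varepsilon_m<h_{2a}$ for large $m$, and (2.4) follows. □

For unit vectors $c\in\mathbb R^{m+1}$ and $v\in\mathbb R^m$, we use the notation

$$C_j=\sum_{i=1}^jc_iv_i,\qquad V_j=\sum_{i=1}^jv_i^2,\qquad0\le j\le m.\tag{2.8}$$

**Proposition 2.7.** *For each $m\ge1$, there are $\tau\ge0$ and unit vectors $c\in\mathbb R^{m+1}$, $v\in\mathbb R^m$ with positive entries such that*

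$$\sqrt{2\varepsilon_m}\,c_1=\varepsilon_m+\tau,\qquad c_{i+1}=c_i-\tau v_i\quad(1\le i\le m).\tag{2.9}$$

*The numbers $A_j=c_1^2-2\tau C_j$ are nonnegative, and*

$$rA_j+\tau^2(r^2-1+V_j)\le r^2c_{j+1}^2,\quad\forall r\ge1,\ 0\le j\le m.\tag{2.10}$$

*Proof.* Write $\varepsilon=\varepsilon_m$. By maximality, $\Phi_m(\varepsilon,\cdot)$ is nonnegative on $[2,\infty)$ and vanishes at some $t$. If $t=2$, then $\varepsilon=2/(m+1)$, and (2.9) holds with $\tau=0$, $c_i=(m+1)^{-1/2}$ and $v_i=m^{-1/2}$.

If $t>2$, then the derivative in $t$ vanishes, that is, $2\varepsilon q_m(t)=1$. Put $\tau=(t-2)/\varepsilon$, $v_0=\sqrt{2\varepsilon}$, and

$$v_i=\ell_{m+1-i}(t)\,v_{i-1},\qquad c_i=\frac{v_{i-1}-v_i}{\varepsilon},\qquad1\le i\le m+1.$$

Then $v_0>\cdots>v_m>v_{m+1}=0$. By (1.4), we have $v_{i-1}+v_{i+1}=tv_i$ for $1\le i\le m$, and $\sum_{i=1}^mv_i^2=v_0^2q_m(t)=1$. Consequently $c_i-c_{i+1}=\tau v_i$. Also $v_0c_1=2(1-\ell_m(t))=\varepsilon+\tau$, because $\Phi_m(\varepsilon,t)=0$. Summation by parts gives

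$$\varepsilon\sum_{i=1}^{m+1}c_i^2=v_0c_1-\sum_{i=1}^mv_i(c_i-c_{i+1})=\varepsilon,$$

so $c$ is a unit vector. This proves (2.9).

In both cases, $c_1^2=(\varepsilon+\tau)^2/(2\varepsilon)\ge2\tau$ and $C_m\le1$, whence $A_m\ge0$. Since $c_i\ge\tau v_i$, it follows that

$$A_j=A_m+2\tau\sum_{i=j+1}^mc_iv_i\ge2\tau^2(1-V_j)\ge 0.\tag{2.11}$$

Squaring the recursion in (2.9) and summing gives $c_{j+1}^2=A_j+\tau^2V_j$. Thus the right side of (2.10) minus the left side equals

$$(r-1)\bigl[rA_j-(r+1)\tau^2(1-V_j)\bigr],$$

which is nonnegative by (2.11). □

The next proposition builds a point of $K$ and a functional bounded on $K$ by successive increments, each orthogonal to a subspace prescribed at that stage. For the unit ball one can take $r=1$, $a_j=\sum_{i\le j}c_ie_i$ and $\zeta_j=\sum_{i\le\min(j,m)}v_ie_i$, with suitable orthonormal vectors $e_i$.

**Proposition 2.8.** *Let $\dim H=\infty$ and $B(0,1)\subset K\subset B(0,R)$. Let $c\in\mathbb R^{m+1}$ and $v\in\mathbb R^m$ be unit vectors, let $\delta>0$, and put $a_0=0$. There are $r\in[1,2R]$ and $\zeta_0\in H$ with the following property.*

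*Suppose that subspaces $L_1,\dots,L_{m+1}$ of dimension at most $2m+1$ are presented one at a time, each depending arbitrarily on the earlier choices. On seeing $L_j$, one can choose $a_j,\zeta_j\in H$ so that all of the following hold.*

(1) *$a_j-a_{j-1}$ and $\zeta_j-\zeta_{j-1}$ are orthogonal to $L_j$ for $1\le j\le m+1$.*

(2) *$\bigl|\|a_j\|^2-r^2\sum_{i=1}^jc_i^2\bigr|\le\delta$ for $0\le j\le m+1$.*

(3) *$\langle a_j,\zeta_j\rangle\ge C_j-\delta$ and $\|\zeta_j\|^2\le1-(1-V_j)/r^2+\delta$ for $0\le j\le m$.*

(4) *$a_{m+1}\in K$, and $\langle x,\zeta_m\rangle\le1$ for all $x\in K$.*

*Proof.* Let $K^\circ=\{\zeta:\langle x,\zeta\rangle\le1\ \forall x\in K\}$ and $g(x)=\sup_{\zeta\in K^\circ}\langle x,\zeta\rangle$. Then $B(0,1/R)\subset K^\circ\subset B(0,1)$, the function $g$ is 1-Lipschitz, and $K=\{g\le1\}$.

Fix a subspace of $H$ of large finite dimension $d$. In it, take independent centered Gaussian vectors $G_1,\dots,G_{m+1}$ with covariance $d^{-1}I$. All implied constants below depend only on $m$ and $R$. Put

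$$\mu=d^{-1/4},\quad X=\sum_{i=1}^{m+1}c_iG_i,\quad Y=\sum_{i=1}^mv_iG_i,\quad\xi=P_{K^\circ}(Y/\mu),\quad\Gamma=\mathbb Eg(G_1).$$

Both $X$ and $Y$ have the distribution of $G_1$. For large $d$, the number $r=1/\Gamma$ lies in $[1,2R]$.

We first derive the concentration estimates. For $\zeta\in K^\circ$ we have $\langle Y-\mu\xi,\zeta-\xi\rangle\le0$, so that

$$g(Y)-\mu\le\langle Y,\xi\rangle\le g(Y).$$

Since $\mathbb E(G_i\mid Y)=v_iY$, we obtain $|\mathbb E\langle G_i,\xi\rangle-v_i\Gamma|\le\mu$ for $i\le m$. As a function of $(G_1,\dots,G_{m+1})$, the vector $\xi$ is $\mu^{-1}$-Lipschitz. Hence the gradient of $\langle G_i,\xi\rangle$ has norm at most $1+\|G_i\|/\mu$, and Lemma 2.4 gives

$$\operatorname{Var}\langle G_i,\xi\rangle\le\frac4{d\mu^2}=4\mu^2.$$

Moreover, $\operatorname{Var}g(X)\le1/d$ and $\operatorname{Var}\langle G_i,G_l\rangle\le2/d$. With $\delta_{il}$ denoting the Kronecker symbol, the function

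$$W=\sum_{i,l=1}^{m+1}\bigl(\langle G_i,G_l\rangle-\delta_{il}\bigr)^2+\bigl(g(X)-\Gamma\bigr)^2+\sum_{i=1}^m\bigl(\langle G_i,\xi\rangle-v_i\Gamma\bigr)^2\tag{2.12}$$

therefore satisfies $\mathbb EW=O(\mu^2)$.

Next we fix the values of the $G_j$ one at a time. Let $\mathbb E_j$ denote integration over $G_{j+1},\dots,G_{m+1}$ with $G_1,\dots,G_j$ held fixed, and let $\xi_j=\mathbb E_j\xi$. Suppose that $G_1,\dots,G_{j-1}$ have been fixed and that $L_j$ is presented. For each unit vector $e\in H$, we have $\mathbb E_{j-1}\langle e,G_j\rangle^2\le1/d\le\mu^2$. Lemma 2.4, applied in the variable $G_j$, also gives $\mathbb E_{j-1}\langle e,\xi_j-\xi_{j-1}\rangle^2\le\mu^2$.

Sum these bounds over an orthonormal basis of $L_j$. An integrable function cannot exceed its mean everywhere, so some value of $G_j$ satisfies

$$\mathbb E_jW+\|P_{L_j}G_j\|^2+\|P_{L_j}(\xi_j-\xi_{j-1})\|^2\le\mathbb E_{j-1}W+2(2m+1)\mu^2.\tag{2.13}$$

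Fix such a value. By induction, each term on the left of (2.13) is $O(\mu^2)$, whichever subspaces are presented. Put $\nu=1-\sqrt\mu$ and define

$$a_j=\nu r\sum_{i=1}^jc_i(I-P_{L_i})G_i,\qquad\zeta_j=\nu\Bigl(\xi_0+\sum_{i=1}^j(I-P_{L_i})(\xi_i-\xi_{i-1})\Bigr).$$

Then (1) holds, and, with errors measured in norm,

$$\frac{a_j}{\nu}=r\sum_{i=1}^jc_iG_i+O(\mu),\qquad\frac{\zeta_j}{\nu}=\xi_j+O(\mu).\tag{2.14}$$

It remains to check (2)–(4). From $\mathbb E_jW=O(\mu^2)$ and Jensen's inequality,

$$\langle G_i,G_l\rangle=\delta_{il}+O(\mu)\quad(i,l\le j),\qquad\mathbb E_j\langle G_i,\xi\rangle=v_i\Gamma+O(\mu)\quad(i\le m).\tag{2.15}$$

For $i\le j$ we have $\mathbb E_j\langle G_i,\xi\rangle=\langle G_i,\xi_j\rangle$. So (2.14) and (2.15) give (2) and the first part of (3) when $d$ is large.

For $j\le m$, let $Y_j=\sum_{i=j+1}^mv_iG_i$. Then $\mathbb E_jY_j=0$ and $\mathbb E_j\|Y_j\|^2=1-V_j$. Using $\|\xi\|\le1$ and (2.15), we get

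$$\begin{aligned}\|\xi_j\|^2&\le\mathbb E_j\|\xi-\Gamma Y_j\|^2\\&\le1-2\Gamma\,\mathbb E_j\langle\xi,Y_j\rangle+\Gamma^2(1-V_j)\\&=1-\Gamma^2(1-V_j)+O(\mu).\end{aligned}$$

This gives the second part of (3).

Finally, $g(X)=\Gamma+O(\mu)$ once all the values are fixed, and $\xi_m=\xi\in K^\circ$. By (2.14), both $g(a_{m+1})$ and $\sup_{x\in K}\langle x,\zeta_m\rangle$ are at most $(1-\sqrt\mu)(1+O(\mu))$. This is less than 1 for large $d$, which proves (4). □

## 3. Main Results

**Theorem 3.1.** *Let $H$ be any real Hilbert space, let $K=B(u,\rho)$, and let $T:K\to H$ be a $k$-strict pseudocontraction with $F(T)\ne\emptyset$. For each $m\ge1$, the iteration (1.5) is well defined, the points $x_0,\dots,x_m$ belong to $K$, and*

$$\|x_m-Tx_m\|\le\frac{\rho\,\varepsilon_m}{1-k}.\tag{3.1}$$

*Proof.* We may assume that $u=0$ and $\rho=1$. Let $S$ be as in Lemma 2.1, so that $y_n=Sx_n$, and put $t_0=2$.

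If $x_n\in K$, then $t_{n+1}$ exists, by continuity and because $q_m(t)\to0$. If $t_{n+1}>2$, the inequality defining it is an equality at $t_{n+1}$. Since $x_{n+1}=\ell_{n+1}(t_{n+1})y_n$, it follows from (1.4) and Proposition 2.5 that, for $0\le n\le m$,

$$\|x_n\|^2\le\frac{q_n(t_n)}{q_m(t_n)}\le1,\quad\text{with equality in the first inequality if }t_n>2.\tag{3.2}$$

In particular, the iterates stay in $K$.

Put also $y_m=Sx_m$, and define

$$f_n(t)=\ell_n(t)\|y_n\|^2+\bigl(t-\ell_n(t)\bigr)\|x_n\|^2.$$

We prove by induction that

$$2\langle x_n,y_n\rangle\ge f_n(t_n),\qquad0\le n\le m.\tag{3.3}$$

For $n=0$ both sides vanish. Assume (3.3) for some $n<m$.

We first show that changing the parameter preserves the inequality. By Proposition 2.5,

$$f_n'(t)=\bigl(1+q_n(t)\bigr)\|x_n\|^2-q_n(t)\|y_n\|^2.$$

If $t_n<t<t_{n+1}$, then (3.2), Proposition 2.5(2) and the minimality of $t_{n+1}$ give

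$$\|x_n\|^2\le\frac{q_n(t)}{q_m(t)},\qquad\|y_n\|^2\ge\frac{1+q_n(t)}{q_m(t)},\tag{3.4}$$

so $f_n'(t)\le0$. If $t_{n+1}<t<t_n$, then $t_n>2$, and the equality case of (3.2) applies. Proposition 2.5(2) now gives the reverse of both inequalities in (3.4), so $f_n'(t)\ge0$. In every case,

$$2\langle x_n,y_n\rangle\ge f_n(t_n)\ge f_n(t_{n+1}).\tag{3.5}$$

Next we advance the index. Write $t=t_{n+1}$ and $\lambda=\ell_{n+1}(t)$, so that $x_{n+1}=\lambda y_n$ and $\ell_n(t)=t-1/\lambda$. Multiplying (3.5) by $\lambda$ gives

$$2\langle x_n,x_{n+1}\rangle\ge(\lambda t-1)\|y_n\|^2+\|x_n\|^2.$$

Since $S$ is nonexpansive, we deduce that

$$\|y_{n+1}-y_n\|^2\le\|x_{n+1}-x_n\|^2\le(\lambda^2-\lambda t+1)\|y_n\|^2.\tag{3.6}$$

Expanding the left side and multiplying by $\lambda$, we obtain

$$2\langle x_{n+1},y_{n+1}\rangle\ge\lambda\|y_{n+1}\|^2+(t-\lambda)\|x_{n+1}\|^2=f_{n+1}(t_{n+1}).$$

This completes the induction.

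Finally, let $\varepsilon=\|x_m-y_m\|$. Inequality (3.3) with $n=m$ can be written as

$$\varepsilon^2\le\bigl(1-\ell_m(t_m)\bigr)\bigl(\|y_m\|^2-\|x_m\|^2\bigr)-(t_m-2)\|x_m\|^2.\tag{3.7}$$

By (3.2), $(t_m-2)\|x_m\|^2=t_m-2$. For $p\in F(T)$, we have $\|p\|\le1$ and $\|y_m-p\|\le\|x_m-p\|$, whence

$$\|y_m\|^2-\|x_m\|^2\le2\langle y_m-x_m,p\rangle\le2\varepsilon.$$

Thus (3.7) implies $\Phi_m(\varepsilon,t_m)\le0$, and $\varepsilon\le\varepsilon_m$ by Proposition 2.6. Lemma 2.1 now gives (3.1). □

**Theorem 3.2.** *Let $H$ be infinite-dimensional, and let $K\subset H$ be a bounded closed convex set containing a ball of radius $\rho$. Then, for all $k\in[0,1)$ and $m\ge1$,*

$$E_m(K,k)\ge\frac{\rho\,\varepsilon_m}{1-k}.\tag{3.8}$$

*Proof.* By (2.1), we may assume that $k=0$ and $B(0,1)\subset K\subset B(0,R)$. Fix an $m$-step method and a number $\theta\in(0,1)$. Write $\varepsilon=\varepsilon_m$, take $\tau,c,v$ from Proposition 2.7, and let $\delta>0$ satisfy

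$$(2+4R\tau+4R^2\tau^2)\delta\le(1-\theta)\min_ic_i^2.\tag{3.9}$$

Apply Proposition 2.8 to $c,v,\delta$, and put

$$\sigma=\theta r,\qquad w_j=a_j-\sigma\tau\zeta_j.$$

Whichever subspaces are presented, parts (2) and (3) of that proposition give, for $0\le j\le m$,

$$\begin{aligned}s_j&:=\|a_{j+1}\|^2-\|w_j\|^2-\sigma c_1^2\\&\ge r^2c_{j+1}^2-\theta rA_j-\theta^2\tau^2(r^2-1+V_j)-(2+2\sigma\tau+\sigma^2\tau^2)\delta\\&\ge(1-\theta)r^2c_{j+1}^2-(2+4R\tau+4R^2\tau^2)\delta\ \ge\ 0.\end{aligned}\tag{3.10}$$

The last line uses (2.10), $\theta^2\le\theta$ and (3.9).

We now construct the answers to the method. At stage $j=0,\dots,m$, it has received $y_0,\dots,y_{j-1}$ and names $x_j\in K$. We present the subspace

$$L_{j+1}=\operatorname{span}\{x_0,\dots,x_j,y_0,\dots,y_{j-1}\}$$

and obtain $a_{j+1}$ and $\zeta_{j+1}$. We claim that $y_j\in H$ can then be chosen so that

$$\begin{aligned}\langle y_i,y_l\rangle&=\langle x_i,x_l\rangle+2\sigma\varepsilon,\\ \langle y_i,a_{j+1}\rangle&=\langle x_i,w_j\rangle+\sigma(\varepsilon+\tau),\end{aligned}\qquad0\le i,l\le j.\tag{3.11}$$

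For $i,l<j$, these identities follow from those of the preceding stage. Indeed, $a_{j+1}-a_j$ is orthogonal to $y_i\in L_{j+1}$, and $w_j-w_{j-1}$ is orthogonal to $x_i\in L_j$. By (3.10), we may define vectors in $H\oplus\mathbb R^2$ by

$$\hat x_i=\bigl(x_i,\sqrt{2\sigma\varepsilon},0\bigr),\qquad\hat w=\bigl(w_j,\sqrt\sigma\,c_1,\sqrt{s_j}\bigr).$$

By (2.9) and the identities just checked, the families $(\hat x_0,\dots,\hat x_{j-1},\hat w)$ and $(y_0,\dots,y_{j-1},a_{j+1})$ have the same Gram matrix. So a linear isometry maps the first family to the second. Since $\dim H=\infty$, it extends to a linear isometry from $\operatorname{span}\{\hat x_0,\dots,\hat x_j,\hat w\}$ into $H$. Let $y_j$ be the image of $\hat x_j$. Then (3.11) holds, and the claim is proved.

Next we show that these answers come from an admissible mapping. Put $p=a_{m+1}\in K$. The vector $p-a_m$ is orthogonal to $x_0,\dots,x_m$. Hence (3.11) with $j=m$ and Proposition 2.8(4) give

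$$\langle y_i-x_i,p\rangle=\sigma(\varepsilon+\tau)-\sigma\tau\langle x_i,\zeta_m\rangle\ge\sigma\varepsilon,\qquad0\le i\le m.\tag{3.12}$$

From (3.11) and (3.12), we obtain $\|y_i-y_l\|=\|x_i-x_l\|$ and

$$\|y_i-p\|^2-\|x_i-p\|^2=2\sigma\varepsilon-2\langle y_i-x_i,p\rangle\le0.$$

The assignment $x_i\mapsto y_i$, $p\mapsto p$ is therefore well defined and nonexpansive. By Lemma 2.2, it extends to a nonexpansive mapping $S:K\to H$ with $p\in F(S)$.

Applied to $S$, the method generates exactly $x_0,\dots,x_m$. By (3.12) and Proposition 2.8(2),

$$\|x_m-Sx_m\|\ge\frac{\sigma\varepsilon}{\|p\|}\ge\frac{\theta r\varepsilon}{\sqrt{r^2+\delta}}\ge\frac{\theta\varepsilon}{\sqrt{1+\delta}}.$$

Letting $\delta\to0$ and then $\theta\to1$ proves (3.8). □

For a ball, Theorems 3.1 and 3.2 match. Together with Proposition 2.6, they give the following result.

**Theorem 3.3.** *Let $H$ be infinite-dimensional and $k\in[0,1)$. For every $m\ge1$, the iteration (1.5) is minimax optimal among deterministic methods on $B(u,\rho)$, and*

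$$E_m(B(u,\rho),k)=\frac{\rho\,\varepsilon_m}{1-k}=\frac{\rho}{1-k}\cdot\frac{\ln m-\ln\ln m+\ln8+o(1)}{2m}.\tag{3.13}$$

*This is the least value of $E_m(K,k)$ over all convex bodies $K$ containing a ball of radius $\rho$. In particular, $mE_m(K,k)\to\infty$ for every convex body $K\subset H$.*

The order in (3.13) is also attained on other domains. Call a convex body $K$ *$R$-strongly convex* if

$$\langle x-P_Kx,P_Kx-y\rangle\ge\frac{\|x-P_Kx\|}{2R}\|P_Kx-y\|^2,\quad\forall x\in H,\ y\in K.\tag{3.14}$$

This says that $K\subset B(z-Re,R)$ whenever $e$ is a unit outer normal at $z\in K$. The next proof uses the contraction property of projections onto such sets (see [19]), and a switch from Halpern steps to Picard steps, which is known for contractions (see [13]).

**Theorem 3.4.** *Let $H$ be infinite-dimensional, let $k\in[0,1)$, and let $K$ be an $R$-strongly convex body containing a ball of radius $\rho$. Then*

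$$\frac{\rho}{1-k}\le\liminf_{m\to\infty}\frac{2m}{\ln m}E_m(K,k)\le\limsup_{m\to\infty}\frac{2m}{\ln m}E_m(K,k)\le\frac R{1-k}.\tag{3.15}$$

*Proof.* The first inequality follows from Theorem 3.2 and (2.4). For the last one, we may assume that $k=0$ and $R=1$, so that $\operatorname{diam}K\le2$.

Let $p\in F(T)$, let $m$ be large, and put $n_0=\lfloor m/\sqrt{\ln m}\rfloor$. Starting from $x_0=u\in K$, compute, for $0\le n<m$,

$$u_n=P_Kx_n,\qquad y_n=Tu_n,\qquad x_{n+1}=\beta_nu+(1-\beta_n)y_n,\tag{3.16}$$

where $\beta_n=1/(n+2)$ for $n<n_0$ and $\beta_n=0$ afterwards. Return a point $u_n$ with the smallest residual. This is an $m$-step method.

Put $\sigma_n=\|x_n-y_n\|$. Lemma 2.3, applied to $TP_K$, gives $\sigma_{n_0}\le4\sqrt{\ln m}/m$. Moreover,

$$\sigma_{n+1}\le\|u_{n+1}-u_n\|\le\|x_{n+1}-x_n\|=\sigma_n,\qquad n_0\le n<m-1.\tag{3.17}$$

Fix $\eta>0$, let $h=(1+\eta)(\ln m)/(2m)$, and suppose that $\|x_n-u_n\|>h$ for all $n_0\le n<m$. Adding (3.14) for the pairs $(x_n,u_{n+1})$ and $(x_{n+1},u_n)$ yields

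$$(1+h)\|u_{n+1}-u_n\|\le\|x_{n+1}-x_n\|,\qquad n_0\le n<m-1.$$

Together with (3.17), this gives

$$\sigma_{m-1}^2\le\sigma_{n_0}^2(1+h)^{-2(m-1-n_0)}\le m^{-3-\eta+o(1)}.\tag{3.18}$$

On the other hand, let $D=\|u_{m-1}-p\|$. By (3.14) and $\|y_{m-1}-p\|\le D$,

$$h^2+(1+h)D^2\le\|x_{m-1}-p\|^2\le(\sigma_{m-1}+D)^2.$$

Therefore

$$h^2\le\sigma_{m-1}^2+2\sigma_{m-1}D-hD^2\le\Bigl(1+\frac1h\Bigr)\sigma_{m-1}^2.$$

Thus $\sigma_{m-1}^2\ge h^3/(1+h)\ge m^{-3}$, which contradicts (3.18) once $m$ exceeds a bound depending only on $\eta$. Hence some $n\in[n_0,m)$ satisfies $\|x_n-u_n\|\le h$. For this $n$,

$$\|u_n-Tu_n\|\le h+\sigma_n\le\frac{(1+\eta)\ln m}{2m}+\frac{4\sqrt{\ln m}}m.$$

Since $\eta>0$ is arbitrary, (3.15) follows. □

**Remark 3.5.** The logarithm comes from requiring the answer to lie in $K$. Suppose that $T$ is a $k$-strict pseudocontraction on all of $H$ with a fixed point in $K$, and that it may be evaluated anywhere. If the output must belong to $K$, the minimax residual is still $E_m(K,k)$. Indeed, a nonexpansive $S:K\to H$ extends to $SP_K$, and each evaluation of $SP_K$ is an evaluation of $S$ in $K$. If the output may lie anywhere, then for $K=B(u,\rho)$ Lemma 2.3 gives the residual $2\rho/((1-k)(m+1))$.

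**Remark 3.6.** The problem treated by (1.2) contains the case $N=1$, $F\equiv0$. So the lower bound of Theorem 3.2 applies to its worst case, for every choice of parameters. Our upper bounds concern one mapping and $F\equiv0$. We have not determined the optimal residual for randomized methods, or whether the two limits in (3.15) coincide when $\rho<R$.
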